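# THE SIZE OF A CELL CERTIFICATE: TIGHT BOUNDS FOR MAXIMUM-CONSENSUS ROTATION AVERAGING ON RANDOM GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximum-consensus rotation averaging can be certified by covering the configuration space with products of cells and bounding the count on each. We determine how many products this takes, up to a constant factor per camera. The instances are random graphs with $N$ cameras, mean degree about $\Delta$ (from a large constant up to $N$), a fixed tolerance below $90^\circ$, and fixed isotropic, unimodal noise with uniform outliers. If the noise density has negative slope at the tolerance, as under Gaussian-type noise, certifying the optimum to within $G$ edges takes
$$\min\{(N\Delta/G)^{3/2},\ \Delta\}^{N}\,e^{\pm O(N)}$$
products. An exact certificate for a complete graph thus has size $N!\,e^{\pm O(N)}$. If the density is flat at the tolerance, as when inliers have a margin, the base is $\min\{(N\Delta/G)^3,\Delta^{3/2}\}$. The lower bound needs no complexity assumption. It allows data-dependent cells of any shape, bounded by any fixed level of the Sherali–Adams hierarchy. The upper bound holds with any prescribed probability below one and uses only octree cells and the edge-by-edge bound. It is attained by a subdivision tree down to $G=O(N)$, and by a cover below that. Semidefinite bounds and branching on edges lie outside this model.

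## 1 INTRODUCTION

A proof of global optimality has a length, and that length limits every solver that must produce one. For branch and bound, the proof is a list of regions that cover the search space, each with a bound showing that nothing better lies inside. Better incumbents and better branching rules help only until the list is as short as it can be.

We study this length for robust rotation averaging. Anonymous (2027) certifies the maximum number of relative rotations that $N$ orientations can explain within a tolerance. Direct subdivision of $\mathrm{SO}(3)^N$ is exponential, so that work subdivides one copy of $\mathrm{SO}(3)$ per camera and searches the resulting Markov random field (MRF). It proves that an integer bracket closes at a finite resolution for all but finitely many tolerances. About the size of the search it says only that NP-hardness should make the worst case exponential. This leaves room for large savings on typical data, from adaptive cells or from stronger MRF relaxations.

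We show that on random instances these savings are at most a constant factor per camera. Two effects decide the answer. First, a whole neighbourhood of the truth is nearly optimal, and on it the count is rough enough that local relaxations overestimate it at first order in the cell size. That neighbourhood must be covered by small cells. Second, the same roughness limits how many distinct configurations come very close to the optimum. Past a critical bracket width, the cost per camera stops growing.

We make two contributions, both for the random model of Section 3.1:

1. A lower bound at every bracket width, for all certificates made of product sets with Sherali–Adams bounds (Theorem 6). It applies to the solver of Anonymous (2027) whenever its search region contains a small neighbourhood of the truth (Corollary 10).
2. A matching construction from octree cells (Theorem 9). Its main ingredient is an entropy bound for the near-maximisers of the consensus count, proved by resampling (Proposition 8).

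## 2 RELATED WORK

**Certified consensus.** Rotation-space search for one unknown rotation goes back to Hartley & Kahl (2009). Anonymous (2027) treats the coupled problem, and we use that paper's cells and optimistic edge test. Chin et al. (2018) prove worst-case hardness of consensus maximisation, which does not address random data. Bhattacharjee et al. (2026) separate first-order from second-order bounds by counting leaves in a planar alignment problem with one rotation. We know of no earlier bound, tight or superexponential, on the smallest certificate for the coupled problem.

**Size of branch and bound.** The accumulation of boxes around an optimum under first-order bounds is the cluster problem (Du & Kearfott, 1994). For black-box maximisation of a Lipschitz function in dimension $d$, Bachoc et al. (2021) show that certifying accuracy $\gamma$ costs about $\int(\max f-f+\gamma)^{-d}$ evaluations. For a quadratic peak this gives $\gamma^{-d/2}$, which anticipates the wide-bracket part of our formula. Their theorem does not apply here: our objective is discontinuous and fully known, and the relaxation may exploit its pairwise structure. Their integral also diverges as $\gamma\to0$, whereas our cost saturates. Lower bounds for integer-programming trees (Dey et al., 2023; Gläser & Pfetsch, 2024) allow more general branching, but concern binary programs, where $2^N$ leaves always suffice.

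**Local relaxations.** TRW-S (Kolmogorov, 2006) and its cluster tightenings (Sontag et al., 2008) are dominated by the hierarchy of Sherali & Adams (1990). Proposition 5 is an elementary instance of the locally consistent distributions used in integrality gaps for cut problems (Charikar et al., 2009).

**Random landscapes.** The scale $\Delta^{-1/3}$ below is the cube-root scale of Kim & Pollard (1990), here in growing dimension. Controlling near-maximisers by perturbing the disorder is a known idea for Gaussian fields (Chatterjee, 2014; Ding et al., 2015, Lemma 2.3 of the arXiv version). We adapt it to a sparse count, using exchangeability and Talagrand's minoration. Lemma 7 combines the one-constraint-at-a-time argument of Beier & Vöcking (2006) with a classical estimate for parallel sets (Stachó, 1976).

## 3 CELL CERTIFICATES, BOUNDED FROM BOTH SIDES

### 3.1 Problem: how many boxes does a proof need?

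**Instances.** Let $d$ be the angular metric on $\mathrm{SO}(3)$ and $\mu$ the Haar probability measure. Fix true rotations $R_1^*=I,R_2^*,\dots,R_N^*$. Each pair $i<j$ is an edge independently with probability $q=\Delta/N$, so $\Delta=N$ gives the complete graph. An edge carries the measurement $\tilde R_{ij}=E_{ij}R_j^*R_i^{*\top}$. The $E_{ij}$ are independent, with $\mu$-density $\varphi(d(I,\cdot))$ for a non-increasing $\varphi:[0,\pi]\to(0,\infty)$. The floor $\varphi(\pi)>0$ represents uniform outliers.

Fix a tolerance $\varepsilon\in(0,\pi/2)$. We treat two regimes.

- **Sloped** ($\kappa=\frac12$): $\varphi$ is $C^1$ near $\varepsilon$ and $\varphi'(\varepsilon)<0$. An example is $\varphi(\theta)=a+be^{-\theta^2/2\sigma^2}$ with $a,b>0$.
- **Flat** ($\kappa=0$): $\varphi$ is constant near $\varepsilon$. This holds when inlier errors stay a fixed margin below $\varepsilon$.

Fix $0<c_0\le\varepsilon/4$ such that $\varepsilon+2c_0\le\pi/2$ and, on $[\varepsilon-2c_0,\varepsilon+2c_0]$, $\varphi$ is $C^1$ with $\varphi'<0$ (sloped) or constant (flat). Unless stated otherwise, constants depend only on $\varphi$ and $\varepsilon$. This includes those hidden in $\lesssim$, $\gtrsim$ and $\asymp$. The letters $c$ (small) and $A$ (large) may change from line to line. Throughout, $\Delta_0\le\Delta\le N$ for a large constant $\Delta_0$. Put $n=N\Delta$, so that the number $M$ of edges has mean between $n/4$ and $n/2$.

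We use the coordinates $x_i=R_i^{*\top}R_i$, in which the truth is $\mathbf I=(I,\dots,I)$. The residual of $e=(i,j)$ becomes $r_e(x)=d(Y_e,x_jx_i^{-1})$, where $Y_e=R_j^{*\top}E_{ij}R_j^*$ has the same law as $E_{ij}$. For a tolerance $\tau$ let
$$f_e(x)=\mathbf 1[e\text{ is an edge and }r_e(x)\le\tau],\qquad C_\tau(x)=\sum_ef_e(x),\qquad g(\tau)=\max_xC_\tau(x).$$
The quantity to certify is $C^*=g(\varepsilon)$. All residuals are invariant under the gauge $x_i\mapsto x_iQ$.

**Certificates.** A *box* is a product $P=\prod_iX_i$ of arbitrary nonempty subsets of $\mathrm{SO}(3)$. For $2\le k\le N$, its level-$k$ Sherali–Adams bound at tolerance $\varepsilon$ is
$$\mathrm{LP}_k(P)=\sup_\nu\sum_{e=(i,j)}\mathbb E_{\nu_{\{i,j\}}}f_e .$$
The supremum runs over families of finitely supported distributions $\nu_T$ on $\prod_{i\in T}X_i$, $|T|\le k$, that agree on common marginals. This bound dominates $\max_PC_\varepsilon$ and can only decrease when $P$ shrinks or $k$ grows.

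A *level-$k$ certificate of width $G$* is a family of boxes that covers $\{x:x_1=I\}$ and satisfies $\lfloor\mathrm{LP}_k(P)\rfloor\le C^*+G$ on every box. It may depend on the data in any way. Width zero means exact certification.

**Octree boxes.** A level-$s$ *cell* is the image of a dyadic subcube of $[-\pi,\pi]^3$, of half-side $\pi2^{-s}$ and meeting the $\pi$-ball, under the angle-axis map. It lies within $\rho_s=\sqrt3\,\pi2^{-s}$ of its centre (Hartley & Kahl, 2009; Anonymous, 2027, Lemma 1). Our change of coordinates moves each camera's cells by an isometry. For every rotation we fix one nested chain of cells containing it.

An *octree box* is a product of cells, of levels $s_1,\dots,s_N$ and with centres $\hat x=(\hat x_i)$. Its edge-by-edge bound is
$$U(P)=\#\{\text{edges }(i,j):\ r_{ij}(\hat x)\le\varepsilon+\rho_{s_i}+\rho_{s_j}\}\ \ge\ \mathrm{LP}_2(P).\tag{1}$$
A *level-$s$ box* has all $s_i=s$. Let $s_*$ be the last level with $\rho_s\ge1/\Delta$.

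**The rate.** Define
$$\gamma_*=\Delta^{-1/(2-\kappa)},\qquad\bar\gamma=\min\{1,\max\{\gamma,\gamma_*\}\},\qquad\Lambda(\gamma)=\bar\gamma^{\,-3(1-\kappa)}.\tag{2}$$
We show that $\Lambda(\gamma)$ is the cost per camera of width $G=\gamma n$.

| Regime | Critical width $n\gamma_*$ | Cost per camera $\Lambda(G/n)$ | Exact certificate, complete graph |
|---|---|---|---|
| Sloped | $N\Delta^{1/3}$ | $\min\{(n/G)^{3/2},\Delta\}$ | $N^Ne^{\pm O(N)}$ |
| Flat | $N\Delta^{1/2}$ | $\min\{(n/G)^3,\Delta^{3/2}\}$ | $N^{3N/2}e^{\pm O(N)}$ |

Table 1: **Smallest certificates** for fixed $k$ and $0\le G\le n$, by Theorems 6 and 9.

All proofs are in Appendix A.

### 3.2 The landscape of the count

In this subsection $\tau\in[\varepsilon,\varepsilon+c_0]$ is fixed, and constants are uniform in $\tau$. Let $b_z$ be the indicator of the closed ball of radius $\tau$ about $z$.

**Lemma 1 (One, two and four balls).**

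*(a) $\mu\{b_z\ne b_{z'}\}\asymp d(z,z')$.*

*(b) If $\alpha=d(x,x')$ and $\beta=d(y,y')$ are at most $\varepsilon$, then*
$$\mu\{b_{yx^{-1}}+b_{y'x'^{-1}}-b_{y'x^{-1}}-b_{yx'^{-1}}\ne0\}\gtrsim\min\{\alpha,\beta\}.$$

*(c) The loss $\ell(z)=\mathbb E[b_I(Y_e)-b_z(Y_e)]$ is non-negative. In the sloped regime, $\ell(z)\asymp d(I,z)^2$. In the flat regime, $\ell(z)=0$ when $d(I,z)\le c_0$.*

Part (b) is the source of the difficulty. For a smooth loss, this mixed difference would have size $\alpha\beta$. For an indicator it is of first order.

We compare configurations by
$$D(x,x')=\frac1N\sum_id(x_i,x_i'),\qquad\bar D(x,x')=\frac1{N^2}\sum_{i,j}d(x_jx_i^{-1},x_j'x_i'^{-1}).$$

**Lemma 2 (Counting boxes).** *We have $\min_QD(x,x'Q)\le\bar D(x,x')\le2D(x,x')$. For $s\le s_*$, a ball of radius $t$ in $D$ or in $\bar D$ meets at most $(A(1+t/\rho_s))^{3N}$ level-$s$ boxes.*

Let $Z(x)=C_\tau(x)-\mathbb EC_\tau(x)$. Given configurations $x^+,x^-$ and signs $\sigma\in\{\pm\}^N$, write $x^\sigma=(x_i^{\sigma_i})_i$. The *interaction* of $e=(i,j)$ is
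$$J_e=f_e(x_i^+,x_j^+)+f_e(x_i^-,x_j^-)-f_e(x_i^+,x_j^-)-f_e(x_i^-,x_j^+).$$

**Lemma 3 (Uniform estimates).** *With probability at least $1-Ae^{-N}$, the following hold for all configurations.*

*(a) At most $AN\log\Delta$ edges have $|r_e(x)-\tau|\le4/\Delta$.*

*(b) $|Z(x)-Z(\mathbf I)|\lesssim n\sqrt{\max\{D(x,\mathbf I),\Delta^{-1/3}\}/\Delta}$.*

*(c) If $a_i=d(x_i^+,x_i^-)\le c_0$ for all $i$, then $\sum_e|J_e|\ge cq\sum_{i<j}\min\{a_i,a_j\}-AN\log\Delta$.*

Write $S_\tau(h)=\{x:C_\tau(x)\ge g(\tau)-nh\}$ for the set of near-maximisers.

**Lemma 4 (Localisation).** *On the event of Lemma 3:*

*(a) $g(\tau)-C_\tau(\mathbf I)\lesssim n\gamma_*$;*

*(b) $\bar D(x,\mathbf I)\lesssim\max\{h,\gamma_*\}^\kappa$ for all $h\ge0$ and $x\in S_\tau(h)$;*

*(c) $|Z(x)-Z(\mathbf I)|\lesssim n\gamma_*$ for all $x\in S_\tau(\gamma_*)$.*

### 3.3 No certificate is small

A configuration must trade conflicting interactions against each other. A local relaxation collects a share of all of them.

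**Proposition 5 (Two points per camera inflate the bound).** *For every instance and all $x^+,x^-$ in a box $P$, with $\sigma$ uniform and $\tau=\varepsilon$,*
$$\mathrm{LP}_k(P)\ \ge\ \mathbb E_\sigma C_\varepsilon(x^\sigma)+\frac1{2k^2}\sum_e|J_e|.$$

**Theorem 6 (Lower bound).** *In the model of Section 3.1, with probability at least $1-Ae^{-N}$, the following holds for all $\gamma\in[0,1]$ and $2\le k\le N$. Every level-$k$ certificate of width $\gamma n$ has at least*
$$\big(c\,\Lambda(\gamma)/k^6\big)^N$$
*boxes. This remains true if the boxes are only required to cover*
$$\mathcal Q_\gamma=\{x:\ x_1=I,\ \ d(x_i,I)\le\tfrac12c_0\bar\gamma^{\,\kappa}\text{ for all }i\}.$$

**Why it holds.** Every point of $\mathcal Q_\gamma$ is within $O(n\bar\gamma)$ of the optimum. Cells of diameter $a$ inflate the bound by about $na/k^2$, so they must have diameter $O(k^2\bar\gamma)$. Comparing volumes gives the count. In particular, the leading exponents for exact certificates in Table 1 survive at all levels $k=\Delta^{o(1)}$.

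### 3.4 Octree cells attain the bound

Above the critical width, Lemma 4 already confines the search. Below it, localisation is not enough. In the sloped regime, covering the localised region at radius $1/\Delta$ would cost $\Delta^{2N}$ boxes, and the bracket need not be closed at that radius. We use two further facts. The first controls the price of inflating the tolerance.

**Lemma 7 (The optimum is Lipschitz on average).** *For all $t,\tau\ge0$, we have $\mathbb E[g(\varepsilon+t)-g(\varepsilon)]\lesssim nt$ and $\operatorname{Var}g(\tau)\le n$.*

The second says that the near-maximisers concentrate as fast as the cells shrink.

**Proposition 8 (Few near-optimal basins).** *There is a constant $A_0$ with the following property. For each $\tau\in[\varepsilon,\varepsilon+c_0]$ and $h\in[1/\Delta,\gamma_*]$, with probability at least $1-AN^{-1/3}$, the set $S_\tau(h)$ is covered by $2^N$ balls of $\bar D$-radius $A_0h\gamma_*\Delta$.*

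**Why it holds.** Suppose that many well-separated configurations were nearly optimal. Resampling a few measurements would then give one of them a large gain, and the optimum would rise. By symmetry the optimum rises exactly as often as it falls. It rarely falls by much, because the old maximiser is still available.

The radius in Proposition 8 is linear in $h$, and so is the cell radius needed to resolve a deficit of $nh$. Their ratio, $\gamma_*\Delta=\Lambda(0)^{1/3}$, no longer depends on the level.

**Theorem 9 (Matching certificates).** *In the model of Section 3.1, for every $\delta>0$ there are $A_\delta$ and $N_\delta$ such that for $N\ge N_\delta$ the following holds with probability at least $1-\delta$. For every $\gamma\in[0,1]$, the space $\mathrm{SO}(3)^N$ is covered by at most*
$$\big(A_\delta\,\Lambda(\gamma)\big)^N$$
*octree boxes with $U(P)\le C^*+\gamma n$. If $\gamma n\ge A_\delta N$, these boxes can be taken to be the leaves of a direct subdivision tree of $\mathrm{SO}(3)^N$.*

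By (1), such a cover is a certificate at every level $k$. For fixed $k$, Theorems 6 and 9 therefore match at all widths, including zero.

## 4 CONSEQUENCES FOR CERTIFIED SOLVERS

The solver of Anonymous (2027) uses tables $W_{ij}=(M+1)u_{ij}+v_{ij}$ on pairs of cells, where $u_{ij}$ is the edge test in (1) and $v_{ij}\in\{0,1\}$. When the cameras in a set $X$ are fixed to cells $\ell_i$, its node bound is
$$B=\sum_{i<j\in X}W_{ij}(\ell_i,\ell_j)+\sum_{i\notin X}\max_a\Big[\sum_{j\in X}W_{ij}(a,\ell_j)+\frac12\sum_{j\notin X}\max_bW_{ij}(a,b)\Big],\tag{3}$$
with sums over edges and maxima over active cells. The count is capped by $\lfloor B/(M+1)\rfloor$. A cell is deleted when a per-label bound, which dominates (3) for the region restricted to that cell, gives a cap no larger than the incumbent's count.

**Corollary 10 (Cost of the MRF bracket).** *On the event of Theorem 6, every run of this solver whose initial region contains $\mathcal Q_\gamma$, and which reports a bracket of width at most $\gamma n$, evaluates at least $(c\Lambda(\gamma))^N$ node bounds, per-label bounds and complete labellings. In particular, a closed global bracket on a complete graph costs at least $(cN)^N$ evaluations in the sloped regime and $(cN)^{3N/2}$ in the flat regime.*

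**More data makes the proof longer.** In the sloped regime, raising $\Delta$ brings the maximiser within $O(\Delta^{-1/3})$ of the truth in $\bar D$. The cost per camera of certifying it exactly grows linearly in $\Delta$. A margin for the inliers raises that cost further, because it widens the nearly optimal region.

**What the constants hide.** The constants deteriorate for small tolerances, and we have not optimised them. The bounds describe growth in $N$ and $\Delta$. They make no prediction about the timings that Anonymous (2027) reports for restricted regions at $N=100$.

## 5 CONCLUSION

On the random instances studied here, the smallest cell certificate has size $\Lambda^Ne^{\pm O(N)}$ at every bracket width. Arbitrary cell shapes and fixed-level Sherali–Adams bounds improve on octree cells with the edge-by-edge bound by at most a constant factor per camera. Closing the bracket costs at most another such factor once the critical width is reached.

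Two questions remain. Our exact certificate is a cover, and we do not know whether a search tree attains the same size at width zero. The lower bound also leaves open semidefinite node bounds and branching on the inlier status of edges. A substantially shorter proof must use such tools, or others outside the model.

## A PROOFS

**How to read these proofs.** Sections A.1–A.4 describe the landscape. The lower bound (A.5–A.6) and the upper bound (A.7–A.9) can then be read independently.

We use the Bernstein and Efron–Stein inequalities (Boucheron et al., 2013). We also use the Chernoff bounds, for a sum $X$ of independent indicators:
$$\Pr[X\ge2\mathbb EX+u]\le e^{-u},\qquad\Pr[X\le\tfrac12\mathbb EX-u]\le e^{-u}.\tag{4}$$
The one deeper tool is Sudakov minoration for random signs (Talagrand, 2021, Section 6.4). If $v^1,\dots,v^m$ are pairwise at Euclidean distance at least $a$ and have entries bounded by $b$ in absolute value, then, with a universal $c>0$,
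$$\mathbb E_\sigma\max_l\sum_e\sigma_ev^l_e\ \ge\ c\min\{a\sqrt{\log m},\ a^2/b\}.\tag{5}$$

### A.1 Proof of Lemma 1 (one, two and four balls)

*Idea.* The squared $L^2$ distance between two ball indicators is a concave function of the distance between their centres. The four centres in (b) form a parallelogram whose diagonals are too short to cancel its sides.

*Step 1 (two balls).* Let $\theta=d(z,z')$. Lift the two balls to caps of radius $\tau/2$ in $S^3$, with centres at angles $0$ and $\theta/2$ in a coordinate plane. Since $\tau\le\pi/2$, neither cap overlaps the antipode of either.

Write the projection of a uniform point of $S^3$ to that plane as $\sqrt p\,(\cos t,\sin t)$. Then $p\in[0,1]$ and $t$ are independent and uniform. Given $t$, the point lies in the first cap with probability
$$w(t)=\Big(1-\frac{\cos^2(\tau/2)}{\cos^2t}\Big)\mathbf 1[|t|\le\tau/2],$$
and in the second with probability $w(t-\theta/2)$. The two conditional events are nested. As $w$ is even and unimodal,
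$$\mu\{b_z\ne b_{z'}\}=\frac1\pi\int|w(t)-w(t-\theta/2)|\,dt=\frac4\pi\int_0^{\theta/4}w(t)\,dt=:\psi(\theta).$$
The function $\psi$ is concave and non-decreasing, with $\psi(0)=0$, $\psi'\le1/\pi$, and $\psi'\gtrsim1$ on $[0,\varepsilon]$. This proves (a).

*Step 2 (four balls).* Assume $\beta\le\alpha$, the other case being symmetric. Put $u=y^{-1}y'$ and $v=x'^{-1}x$. The diagonals have lengths $d_1=d(I,uv)$ and $d_2=d(I,u^{-1}v)$. If $F$ denotes the function in (b), expanding the square gives
$$\|F\|_{L^2(\mu)}^2=2\psi(\alpha)+2\psi(\beta)-\psi(d_1)-\psi(d_2).$$

Lift $u$ and $v$ to unit quaternions with positive real parts. Then $uv$ and $u^{-1}v$ have non-negative real parts, which sum to $2\cos\frac\alpha2\cos\frac\beta2$. Hence
$$\cos\frac{d_1+d_2}4\ge\frac12\Big(\cos\frac{d_1}2+\cos\frac{d_2}2\Big)=\frac12\Big(\cos\frac{\alpha+\beta}2+\cos\frac{\alpha-\beta}2\Big)\ge\cos\frac{\sqrt{\alpha^2+\beta^2}}2.$$
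The first inequality is concavity of $\cos$ on $[0,\pi/2]$. The last is convexity of $t\mapsto\cos\sqrt t$ on $[0,\pi^2]$.

So $(d_1+d_2)/2\le\sqrt{\alpha^2+\beta^2}\le\alpha+\beta/2$. Concavity and subadditivity of $\psi$ give $\psi(d_1)+\psi(d_2)\le2\psi(\alpha)+2\psi(\beta/2)$. Thus $\|F\|^2\ge2(\psi(\beta)-\psi(\beta/2))\gtrsim\beta$. Since $|F|\le2$, (b) follows.

*Step 3 (the loss).* The two balls have equal measure and $\varphi$ is non-increasing, so
$$\ell(z)=\int_{\{b_I\ne b_z\}}|\varphi(d(I,y))-\varphi(\tau)|\,d\mu(y).$$
On the domain of integration, $|d(I,y)-\tau|\le\theta:=d(I,z)$. This proves non-negativity and settles the flat regime.

In the sloped regime, $|\varphi(t)-\varphi(\tau)|\asymp|t-\tau|$ on $[0,\pi]$. The domain has measure $\asymp\theta$, so $\ell(z)\lesssim\theta^2$. For small $c$, the shell $|d(I,y)-\tau|\le c\theta$ holds at most half of that measure, so $\ell(z)\gtrsim\theta^2$. □

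### A.2 Proof of Lemma 2 (counting boxes)

*Idea.* First record roughly how far each camera has moved, then count its cells by volume.

*Step 1 (the two distances).* With $w_i=x_i'^{-1}x_i$, bi-invariance gives
$$\bar D(x,x')=\frac1{N^2}\sum_{i,j}d(w_i,w_j)=\frac1N\sum_jD(x,x'w_j).$$
Both inequalities follow.

*Step 2 (one camera).* A ball of radius $t$ in $\mathrm{SO}(3)$ meets at most $A(1+t/\rho_s)^3$ level-$s$ cells. If $\rho_s>\pi/4$, the total number of cells is bounded. Otherwise all cubes lie in $\{\|v\|\le3\pi/2\}$, where the angle-axis map is at most two-to-one and has Jacobian bounded below. The cells in question lie in a ball of radius $t+2\rho_s$, and comparing volumes proves the claim.

*Step 3 (all cameras).* We may assume $t\ge\rho_s$. For a box meeting the $D$-ball about $x'$, let $m_i$ be the distance from $x_i'$ to the $i$-th cell, divided by $t$ and rounded up. Then $\sum_im_i\le2N$, which allows at most $8^N$ vectors $(m_i)$. For each vector, Step 2 and the AM–GM inequality allow at most
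$$\prod_iA(1+m_it/\rho_s)^3\le\big(A(1+2t/\rho_s)^3\big)^N$$
boxes.

By Step 1, a $\bar D$-ball of radius $t$ is covered by $D$-balls of radius $t+\rho_s$, one for each $Q$ in a $\rho_s$-net. Since $\rho_s\ge1/N$, such a net needs only $AN^3\le A^N$ points. □

### A.3 Proof of Lemma 3 (uniform estimates)

*Idea.* Take union bounds over box centres, and chain across levels for (b).

*Step 1 (part (a)).* Snapping $x$ to the centre of its level-$s_*$ box moves each residual by at most $2\rho_{s_*}<4/\Delta$. There are at most $(A\Delta)^{3N}$ centres. At each of them, the number of edges with residual within $8/\Delta$ of $\tau$ has mean $\lesssim n/\Delta=N$. Apply (4) with $u=AN\log\Delta$.

*Step 2 (part (b)).* Let $s_0\le s_*$ be the last level with $\rho_{s_0}\ge\max\{D(x,\mathbf I),\Delta^{-1/3}\}$. For $s_0\le s\le s_*$, let $x^{(s)}$ be the centre of the level-$s$ box of $x$, and set $x^{(s_0-1)}=\mathbf I$.

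Given $s_0$ and $s$, Lemma 2 allows at most $(A2^{s-s_0})^{3N}$ pairs $(x^{(s-1)},x^{(s)})$. Each pair is at $D$-distance at most $3\rho_s$. By Lemma 1(a), $Z(x^{(s)})-Z(x^{(s-1)})$ is a sum of independent, bounded, centred variables of total variance $\lesssim n\rho_s$. With $m=1+s-s_0$, Bernstein's inequality bounds all these increments by
$$A\big(\sqrt{n\rho_sNm}+Nm\big),$$
except with probability $e^{-2N}$. There are $O(\log^2N)$ choices of $(s_0,s)$, so the total failure probability is $\lesssim e^{-N}$.

Summing over $s$ gives $AN(\sqrt{\Delta\rho_{s_0}}+\log^2\Delta)$. The last step, from $x^{(s_*)}$ to $x$, changes $C_\tau$ by $\lesssim N\log\Delta$ by (a), and changes its mean by $\lesssim N$. Finally, $\log^2\Delta\lesssim\Delta^{1/3}\le\sqrt{\Delta\rho_{s_0}}$.

*Step 3 (part (c)).* Snap $x^+$ and $x^-$ to level-$s_*$ centres. Each $a_i$ changes by at most $4/\Delta$ and stays below $\varepsilon$. By Lemma 1(b), (4) and a union bound over $(A\Delta)^{6N}$ pairs of centres, the snapped pair has at least $cq\sum_{i<j}\min\{a_i,a_j\}-AN\log\Delta$ edges with non-zero interaction.

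Snapping changes $J_e$ only if one of its four residuals is within $4/\Delta$ of $\tau$. Such an edge is counted by (a) at $x^\sigma$ with probability at least $1/4$ over uniform $\sigma$. So there are $\lesssim N\log\Delta$ such edges. Non-zero interactions have $|J_e|\ge1$, which proves (c). □

### A.4 Proof of Lemma 4 (localisation)

*Idea.* Balance the expected loss against the fluctuation.

*Proof.* Let $t=\bar D(x,\mathbf I)$. By Lemma 2 we may change gauge so that $D(x,\mathbf I)\le t$.

In the flat regime, $\mathbb EC_\tau(x)\le\mathbb EC_\tau(\mathbf I)$ and $t\le\pi$. Lemma 3(b) gives $|Z(x)-Z(\mathbf I)|\lesssim n\Delta^{-1/2}=n\gamma_*$, and all three claims follow.

In the sloped regime, Lemma 1(c), the Cauchy–Schwarz inequality and Lemma 3(b) give
$$C_\tau(x)-C_\tau(\mathbf I)\le n\Big(-ct^2+A\sqrt{\max\{t,\Delta^{-1/3}\}/\Delta}\Big).$$
The right side is at most $-cnt^2/2$ once $t$ exceeds a constant multiple of $\Delta^{-1/3}$. Below that it is $\lesssim n\gamma_*$. This proves (a). For $x\in S_\tau(h)$ the left side is at least $-nh$, which proves (b). Inserting (b) into Lemma 3(b) proves (c). □

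### A.5 Proof of Proposition 5 (two points per camera)

*Idea.* Keep every camera unbiased, and tilt each edge slightly towards its preferred correlation.

*Proof.* For $|T|\le k$, give $\sigma\in\{\pm1\}^T$ the weight
$$2^{-|T|}\Big(1+\frac2{k^2}\sum_{i<j\in T}\operatorname{sgn}(J_{ij})\,\sigma_i\sigma_j\Big).$$
The weights are non-negative because $\binom k2\le k^2/2$. Summing out one sign removes exactly the terms that contain it, so these are consistent probability distributions. Place camera $i$ at $x_i^{\sigma_i}$. The expectation of $f_e$ then exceeds its value under uniform signs by $(2/k^2)\operatorname{sgn}(J_e)J_e/4$. Sum over $e$. □

### A.6 Proof of Theorem 6 (lower bound)

*Idea.* A valid box can contain only a small fraction of $\mathcal Q_\gamma$.

Work on the event of Lemma 3 with $\tau=\varepsilon$, and put $r=\frac12c_0\bar\gamma^{\,\kappa}$.

*Step 1 (all of $\mathcal Q_\gamma$ is nearly optimal).* Let $x\in\mathcal Q_\gamma$. By Lemma 1(c), $\mathbb EC_\varepsilon(\mathbf I)-\mathbb EC_\varepsilon(x)\lesssim n\bar\gamma$. Since $\bar\gamma^{\,2-\kappa}\ge1/\Delta$, Lemma 3(b) gives
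$$|Z(x)-Z(\mathbf I)|\lesssim n\sqrt{\bar\gamma^{\,\kappa}/\Delta}\le n\bar\gamma.$$
With Lemma 4(a), we obtain $C_\varepsilon(x)\ge C^*-An\bar\gamma$.

*Step 2 (a valid box is narrow).* Take a box of the certificate that meets $\mathcal Q_\gamma$, and let $P=\prod_iX_i$ be the intersection. Then $\mathrm{LP}_k(P)<C^*+\gamma n+1$. Choose $x_i^\pm\in X_i$ at distance $a_i\ge\frac12\operatorname{diam}X_i$. Every $x^\sigma$ lies in $\mathcal Q_\gamma$, so Step 1 and Proposition 5 give $\sum_e|J_e|\lesssim k^2n\bar\gamma$. As $N\log\Delta\lesssim n\gamma_*$ and $n=qN^2$, Lemma 3(c) yields
$$\sum_{i<j}\min\{a_i,a_j\}\lesssim k^2N^2\bar\gamma.\tag{6}$$

*Step 3 (a narrow box has small volume).* Sort $a_2,\dots,a_N$ as $a_{(1)}\ge\dots\ge a_{(N-1)}$. The left side of (6) is at least $\binom m2a_{(m)}$. So $a_{(m)}\lesssim k^2\bar\gamma\,(N/m)^2$ for $m\ge2$. Using $(N-1)!\ge N^{N-1}e^{-N}$,
$$\prod_{m=2}^{N-1}a_{(m)}\le(Ak^2\bar\gamma)^{N-2}.$$
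Each $X_i$ lies in a ball of radius $2a_i$. It therefore occupies at most a fraction $\min\{1,(Aa_i/r)^3\}$ of the ball of radius $r$, in outer measure. Hence $P$ occupies at most a fraction
$$(Ak^2\bar\gamma/r)^{3(N-2)}\le\big(Ak^6/\Lambda(\gamma)\big)^{N-2}$$
of $\mathcal Q_\gamma$.

*Step 4 (count).* A cover needs at least $(c\Lambda(\gamma)/k^6)^{N-2}$ boxes. Since $\Lambda(\gamma)^2\le N^3\le8^N$, decreasing $c$ turns the exponent into $N$. □

**Where the hypotheses enter.** The product structure puts all mixtures $x^\sigma$ in the box. The uniformity of Lemma 3 lets the box depend on the data. Nothing about the shape of a cell is used.

### A.7 Proof of Lemma 7 (Lipschitz on average)

*Idea.* Raise the tolerance one edge at a time. The optimum moves only if that edge's measurement falls in a thin shell determined by the others.

*Step 1 (shells are thin).* For every nonempty compact $F\subset\mathrm{SO}(3)$,
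$$\mu\{y:\varepsilon<d(y,F)\le\varepsilon+t\}\le\frac{2t}{\varepsilon-\sin\varepsilon}.\tag{7}$$
Suppose first that $F$ is finite. Its Voronoi regions overlap in null sets and are star-shaped about their sites. In polar coordinates about a site, the radial density is $(1-\cos\theta)/\pi$. On any ray that passes radius $\varepsilon$ inside the region, the shell has mass at most $2t/\pi$, while the initial segment has mass $(\varepsilon-\sin\varepsilon)/\pi$. Integrating over rays and summing over sites proves (7).

For compact $F$, apply this to a finite $\eta$-net of $F$, with $t+\eta$ in place of $t$, and let $\eta\to0$.

*Step 2 (one pair at a time).* Raise the tolerances of the $\binom N2$ pairs from $\varepsilon$ to $\varepsilon+t$ in a fixed order. At the turn of $e=(i,j)$, condition on all other pairs. Let $g_0$ be their optimum at their current tolerances. Let $F$ be the compact set of values of $x_jx_i^{-1}$ over their maximisers.

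With $e$ at tolerance $\tau$, the full optimum is $g_0+\mathbf 1[e\text{ is an edge},\ d(Y_e,F)\le\tau]$. By (7) and boundedness of $\varphi$, this turn raises the optimum by $\lesssim qt$ in expectation. Sum over pairs.

*Step 3 (variance).* Resampling one pair changes $g(\tau)$ by at most one, and only if the pair is an edge before or after. The Efron–Stein inequality gives $\operatorname{Var}g(\tau)\le q\binom N2\le n$. □

### A.8 Proof of Proposition 8 (few near-optimal basins)

*Idea.* Resample about a fraction $h/\gamma_*$ of the pairs. A fixed near-maximiser loses $O(nh)$. The best of $2^N$ separated near-maximisers gains a large multiple of $nh$.

Put $\eta=h/\gamma_*\le1$ and $t=A_0h\gamma_*\Delta$. We may assume that $N$ is large. Since $h\ge1/\Delta$ and $\gamma_*\ge N^{-2/3}$,
$$\eta nt=A_0(h\Delta)^2N\ge A_0N,\qquad\zeta:=\frac{\eta n}{(nh)^2}=\frac1{nh\gamma_*}\le N^{-1/3}.\tag{8}$$

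*Step 1 (an exchangeable pair).* Let $\omega_e$ record whether the pair $e$ is an edge, together with its measurement. Let $\omega'$ be an independent copy of $\omega$. Draw independent Bernoulli($\eta$) variables $\xi_e$ and uniform signs $\sigma_e$. Set $\omega''_e=\omega'_e$ if $\xi_e=\sigma_e=1$, and $\omega''_e=\omega_e$ otherwise. Then $(\omega,\omega'')$ and $(\omega'',\omega)$ have the same law.

Primes on $f$, $C_\tau$ and $g=g(\tau)$ indicate the data used. With $v_e(x)=\frac12\xi_e(f'_e(x)-f_e(x))$,
$$C''_\tau(x)=C_\tau(x)+V(x)+B(x),\qquad V(x)=\sum_ev_e(x),\quad B(x)=\sum_e\sigma_ev_e(x).$$
Let $H$ count the pairs with $\xi_e=1$ that are edges in $\omega$ or in $\omega'$. Then $\|v(x)\|_2^2\le H/4$ for all $x$.

*Step 2 (a good event).* Let $\mathcal G$ be the event that $M\le n$ and that $|Z(x)|\le2A_1n\gamma_*$ on $S_\tau(\gamma_*)$. Chebyshev's inequality gives
$$\Pr[M>n]\le2/n,\qquad\Pr[|Z(\mathbf I)|>n\gamma_*]\le1/(n\gamma_*^2)\le N^{-2/3}.$$
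By Lemma 4(c), $\Pr[\mathcal G^c]\lesssim N^{-1/3}$ for a suitable constant $A_1$ that does not depend on $A_0$.

Fix $\omega\in\mathcal G$ and $x\in S_\tau(h)$. Conditionally on $\omega$, we have $\mathbb EH\le2\eta n$ and $\mathbb EV(x)=-\eta Z(x)/2\ge-A_1nh$. Also $\mathbb EB(x)=0$, and both $V(x)$ and $B(x)$ have variance at most $\eta n/2$. Hence
$$\Pr[V(x)\le-(A_1+1)nh\mid\omega]\le\zeta/2,\qquad\Pr[B(x)\le-nh\mid\omega]\le\zeta/2.\tag{9}$$

*Step 3 (the optimum rarely falls, so it rarely rises).* Apply (9) to a maximiser of $C_\tau$. By exchangeability,
$$\Pr[g''\ge g+(A_1+2)nh]=\Pr[g''\le g-(A_1+2)nh]\lesssim N^{-1/3}.\tag{10}$$

*Step 4 (separated near-maximisers stay separated).* Fix $\omega\in\mathcal G$ for which $S_\tau(h)$ contains a set $T$ of $2^N$ points at pairwise $\bar D$-distance greater than $t$. Probabilities in this step and the next are conditional on $\omega$. Consider three events, determined by $(\xi,\omega')$:

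(i) the set $T'=\{x\in T:V(x)>-(A_1+1)nh\}$ has at least $2^{N-1}$ points;

(ii) $H\le20\eta n$;

(iii) $\|v(x)-v(y)\|_2^2\ge c\eta nt$ for all distinct $x,y\in T$.

By (9) and Markov's inequality, (i) fails with probability at most $\zeta$, and (ii) with probability at most $1/10$.

For (iii), let $\theta_e=d(x_jx_i^{-1},y_jy_i^{-1})$ for $e=(i,j)$. By Lemma 1(a) and $\varphi(\pi)>0$, the difference $f'_e(x)-f'_e(y)$ takes each of the values $+1$ and $-1$ with probability $\gtrsim q\theta_e$. At least one of these values differs from $f_e(x)-f_e(y)$. So $|v_e(x)-v_e(y)|\ge\frac12$ with probability $\gtrsim\eta q\theta_e$, independently over $e$.

These probabilities sum to $\gtrsim\eta nt$. By (4) and (8), (iii) fails with probability at most $4^Ne^{-cA_0N}$. This is below $1/10$ when $A_0$ is large.

*Step 5 (one of them gains).* Condition also on $(\xi,\omega')$ satisfying (i)–(iii). The signs are still independent and uniform. By (5) and (8),
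$$\mathbb E_\sigma\max_{T'}B\ \ge\ c\min\{\sqrt{\eta ntN},\ \eta nt\}=c\sqrt{A_0}\,nh.$$
The Efron–Stein inequality bounds the variance of this maximum by $2\max_x\|v(x)\|_2^2\le10\eta n$. So the maximum is at least $(c\sqrt{A_0}-1)nh$, except with probability $10\zeta$. At the maximising point of $T'$ we then get
$$g''\ \ge\ g-nh-(A_1+1)nh+(c\sqrt{A_0}-1)nh\ \ge\ g+(A_1+2)nh,$$
provided $A_0$ is large enough.

*Step 6 (conclusion).* For every $\omega$ as in Step 4, the optimum rises by $(A_1+2)nh$ with conditional probability at least $4/5-11\zeta\ge1/2$. By (10), such $\omega$ have total probability $\lesssim N^{-1/3}$. For all other $\omega\in\mathcal G$, a maximal subset of $S_\tau(h)$ with pairwise distances greater than $t$ has fewer than $2^N$ points. The balls of radius $t$ about them cover $S_\tau(h)$. □

### A.9 Proof of Theorem 9 (matching certificates)

*Idea.* The centre of a surviving box nearly maximises the count at the inflated tolerance, so Lemma 4 and Proposition 8 count the survivors down to level $s_*$. From there, each configuration needs only $O(N)$ further single-camera subdivisions, spent on the right cameras.

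*Step 1 (three events).* Let $\lambda$ be a large integer, and put $\tau_s=\varepsilon+2\rho_s$ and $h_s=\lambda\rho_s$. Consider the following events.

(E1) $g(\tau_s)\le C^*+nh_s$ for all $s\le s_*$.

(E2) $\sum_{s\ge s_*}\big(g(\varepsilon+4\rho_s)-C^*\big)\le\lambda N$.

(E3) For all $s\le s_*$ with $2\rho_s\le c_0$, the conclusions of Lemma 4 hold at $\tau_s$. If also $h_s\le\gamma_*$, the conclusion of Proposition 8 holds at $(\tau_s,h_s)$.

By Lemma 7, Chebyshev's inequality and $n\ge\Delta^2$, (E1) fails with probability
$$\lesssim\sum_{s\le s_*}\frac n{(\lambda n\rho_s)^2}\le\lambda^{-2}\sum_{s\le s_*}(\Delta\rho_s)^{-2}\lesssim\lambda^{-2}.$$
The sum in (E2) has mean $\lesssim n\rho_{s_*}\lesssim N$, so (E2) fails with probability $\lesssim1/\lambda$. Event (E3) fails with probability $\lesssim N^{-1/3}\log N$. Choose $\lambda$ and $N_\delta$ so that all three hold with probability at least $1-\delta$, and assume that they do.

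*Step 2 (few boxes survive at each level).* Call a level-$s$ box *live* if $U(P)\ge C^*$. We claim that for $s\le s_*$ there are at most
$$\big(A\lambda^3\Lambda(h_s)\big)^N\tag{11}$$
live boxes. If $2\rho_s>c_0$, there are only $A^N$ boxes in all. Otherwise, the centre $\hat x$ of a live box satisfies $C_{\tau_s}(\hat x)=U(P)\ge C^*$, so $\hat x\in S_{\tau_s}(h_s)$ by (E1).

If $h_s>\gamma_*$, Lemmas 4(b) and 2 allow at most $(A(1+\lambda h_s^{\kappa-1}))^{3N}$ such boxes. If $h_s\le\gamma_*$, Proposition 8 and Lemma 2 allow at most $2^N(A(1+\lambda\gamma_*\Delta))^{3N}$. Since $\gamma_*\Delta=\gamma_*^{\kappa-1}$, both cases give (11).

*Step 3 (the tree).* Starting from level $0$, split every live box into its at most $8^N$ children. Stop at the first level with $h_s\le\gamma$, or at $s_*$ if that comes earlier. All levels reached have $h_s>\gamma/2$, hence $\Lambda(h_s)\le8\Lambda(\gamma)$. There are $O(\log N)$ levels, so by (11) the tree has at most $(A\lambda^3\Lambda(\gamma))^N$ nodes.

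Leaves that are not live have $U(P)<C^*$. If the last level has $h_s\le\gamma$, its boxes satisfy $U(P)\le g(\tau_s)\le C^*+\gamma n$ by (E1), and we are done. This is the case whenever $\gamma n\ge2\lambda N$, because $\rho_{s_*}<2/\Delta$. It remains to cover the live leaves of level $s_*$ by boxes with $U\le C^*$.

*Step 4 (exact closure).* Fix a configuration $x$. Order the edges by their residuals at $x$, keep the first $C^*$, and call the others *rejected*. For a rejected edge $e$, let $s(e)$ be the least $s\ge s_*$ with $r_e(x)>\varepsilon+4\rho_s$.

If some rejected edge has $s(e)>s\ge s_*$, then all kept edges have residual at most $\varepsilon+4\rho_s$ as well. So at most $g(\varepsilon+4\rho_s)-C^*$ rejected edges have $s(e)>s$. Summing over $s$ and using (E2), every $s(e)$ is finite and
$$\sum_{e\text{ rejected}}(s(e)-s_*)\le\lambda N.$$

Let $s_i$ be the largest $s(e)$ among the rejected edges at camera $i$, or $s_*$ if there are none. Then $\sum_i(s_i-s_*)\le2\lambda N$. Let $P(x)$ be the product of the level-$s_i$ cells of the $x_i$, with centre $\hat x$. Every rejected edge $e=(i,j)$ satisfies
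$$r_e(\hat x)>\varepsilon+4\rho_{s(e)}-\rho_{s_i}-\rho_{s_j}\ge\varepsilon+\rho_{s_i}+\rho_{s_j}.$$
Only kept edges can therefore be counted in (1), and $U(P(x))\le C^*$.

*Step 5 (closure is cheap).* Given its level-$s_*$ ancestor, $P(x)$ is determined by the vector $(s_i-s_*)_i$ and by one choice of child for each extra subdivision. This allows at most $2^{(2\lambda+1)N}8^{2\lambda N}$ boxes per ancestor. Replace each live leaf by the boxes $P(x)$ that descend from it. The result covers $\mathrm{SO}(3)^N$, has width zero, and has at most $(A_\delta\Lambda(\gamma))^N$ boxes. □

### A.10 Proof of Corollary 10 (cost of the MRF bracket)

*Idea.* The trace of a run is a level-2 certificate.

*Step 1 (the node bound dominates $\mathrm{LP}_2$).* A search node defines a box $P$: each fixed camera ranges over its cell, and each free camera over the union of its active cells. Assign to every such rotation one of these cells containing it. Then $(M+1)f_{ij}\le W_{ij}$ at the assigned cells.

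Take any family $\nu$ in the definition of $\mathrm{LP}_2(P)$. In (3), replace each outer maximum by an expectation under $\nu_{\{i\}}$, and each inner maximum by a conditional expectation under $\nu_{\{i,j\}}$. This can only lower the value, and the result is $\sum_e\mathbb E_\nu W_e$. Thus $B/(M+1)\ge\mathrm{LP}_2(P)$. The same holds for a per-label bound and its restricted box.

*Step 2 (the trace covers the region).* Consider the level that produced the reported cap, and a configuration in the initial region. If one of its cells was deleted earlier, it lies in the box of the first such deletion. That box has a cap no larger than the incumbent's count, which is at most $C^*$.

Otherwise the configuration lies in a pruned, complete or open leaf of that level's search. The cap of this leaf is at most the reported one, hence at most $C^*+\gamma n$.

These boxes cover $\mathcal Q_\gamma$, and each corresponds to an evaluation. Theorem 6 with $k=2$ applies. □
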